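# What Cross-Entropy Learns in Place of Data Modes: A Classification of Softmax Diagonalization in the Unconstrained Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide two-layer linear network trained with mean-squared error on orthogonal inputs sees its labels through their singular value decomposition. Its logits stay in the span of the data modes, and its learning curve depends only on the singular values. Under cross-entropy, comparable reductions have been built for balanced and step-imbalanced classes from Hadamard matrices. We determine what replaces the singular modes for *every* label matrix, whether one-hot, multi-label or soft. It is a linear space, the *softmax closure*, computed in polynomial time by a colour refinement of Weisfeiler–Leman type. The regularization path and gradient flow from isotropic initialization stay in the closure, and varying the weight-decay schedule fills an open subset of it. No invariant semialgebraic parameterization has fewer dimensions. Two datasets have the same learning curves under all schedules exactly when the refinement cannot distinguish them, so generic labels are determined by their learning curves up to relabeling. For positive definite labels, softmax is diagonalizable exactly on association schemes, and cross-entropy reproduces the predictions of the mean-squared-error regularization path exactly on regular hierarchies.

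## 1 Introduction

The theory of Saxe et al. (2014; 2019) for mean-squared error (MSE) owes its reach to the fact that it applies to any labels. With orthogonal inputs, one singular value decomposition (SVD) tells us which directions the network uses and when it learns each of them (see also Gidel et al., 2019).

Cross-entropy (CE) has no counterpart of this generality. Garrod et al. (2025) found that a Hadamard basis diagonalizes softmax for balanced classes. Anonymous (2026) showed that step imbalance needs one extra rank-one term. In their model, two of the three modes activate at their singular values and the third does not. They ask which richer data admit a spectral parameterization, allowing departures from exact diagonalization, and they single out long-tailed classes as a challenge. The question matters beyond classification, since singular modes are also used to interpret next-token prediction (Zhao & Thrampoulidis, 2025).

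We answer it for all label matrices. To each one we attach a linear space, its softmax closure, and prove that it plays the role under CE that the SVD plays under MSE. The results are the following.

• **Classification.** A linear family of logits is preserved by softmax exactly when it comes from an equitable colouring of the class–example pairs (Thm. 1). This gives an algorithm for the closure (Prop. 1), its explicit form for arbitrary class sizes (Cor. 1), and a characterization of exact diagonalization (Thm. 2).

• **Regularization path (RP).** The path lies in the closure, and a selection rule identifies thresholds that CE shares with MSE (Thm. 3). For positive semidefinite labels, the two losses make the same predictions along the whole path exactly when the data form a regular hierarchy (Thm. 4).

• **Gradient flow (GF).** Our main result is that the closure is exact: training stays inside it, and weight-decay schedules reach an open subset of it (Thm. 5). Nonlinear algebraic parameterizations cannot do better (Thm. 6). The colour refinement is a complete invariant of the learning curves (Thm. 7), and the selection rule also governs emergence times (Thm. 8).

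**Closely related work.** The constructions of Garrod et al. (2025) and Anonymous (2026) are two instances of Thm. 1. We go beyond them in three ways. *(a) Generality:* the number of classes and the labels are arbitrary. *(b) Necessity:* we find all reductions, and prove when there is none. *(c) Initialization:* we start from the wide limit of Gaussian initialization, which is not aligned with the data.

Several ingredients are borrowed. Colour refinement is due to Weisfeiler & Leman (1968). Spaces closed under both matrix and entrywise products go back to Bose & Mesner (1959), and symmetrized versions are studied by Bailey (2004) and Muzychuk et al. (2022). Such closures are known to give valid reductions of convex programs (Grohe et al., 2014; Permenter & Parrilo, 2020; Brosch & de Klerk, 2022), and Thm. 3(i) is in that spirit. Colourings also describe invariant subspaces of coupled-cell systems (Stewart et al., 2003) and the power of graph networks (Maron et al., 2019). In those converse results the nonlinearity or the weights may be chosen freely. Here the dynamics are fixed, and only one scalar hyperparameter varies. Lie-algebraic methods were applied to conservation laws of gradient flow by Marcotte et al. (2023).

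**Notation.** $J$ is an all-ones matrix, $C=I-\frac1K\mathbf 1\mathbf 1^\top$, and $\mathcal Z=\{Z\in\mathbb R^{K\times n}:\mathbf 1^\top Z=0\}$. We write $\odot$ for the entrywise product, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The softmax $\mathbb S$ acts on columns, and $\exp$ and $\log$ act on entries. The *triple product* is
$$\{A,B,D\}=AB^\top D+DB^\top A .$$

## 2 Problem Setup and Background

**Data.** There are $K\ge2$ classes and $n$ examples. A *label matrix* is any nonnegative $Y\in\mathbb R^{K\times n}$ whose columns sum to one. Group the SVD of its centered version by distinct singular values:
$$\widehat Y:=CY=\sum\nolimits_k s_kE_k,\qquad s_1>s_2>\dots>0 .$$
The partial isometries $E_k$ are the *data modes*. Their span is $\mathcal D(Y)$.

**Unconstrained features model (UFM).** The logits are $Z=WH$, with free $W\in\mathbb R^{K\times d}$ and $H\in\mathbb R^{d\times n}$ (Mixon et al., 2020; Zhao et al., 2024). The loss is $\mathcal L_Y(Z)=-\langle Y,\log\mathbb S(Z)\rangle$. Its negative gradient is
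$$G(Z)=Y-\mathbb S(Z)=\widehat Y-F(Z),\qquad F(Z):=C\,\mathbb S(Z).$$

**Regularization path (RP).** For $d\ge K$, ridge regularization of $W$ and $H$ is equivalent to
$$Z_\lambda=\arg\min_{Z\in\mathcal Z}\ \mathcal L_Y(Z)+\lambda\|Z\|_* .$$
The loss is strictly convex on $\mathcal Z$, so the minimizer is unique. It is characterized by
$$\|G(Z_\lambda)\|\le\lambda,\qquad\langle G(Z_\lambda),Z_\lambda\rangle=\lambda\|Z_\lambda\|_* .\tag{1}$$
For the MSE loss $\frac12\|\widehat Y-Z\|_F^2$, the path is $Z^{\rm mse}_\lambda=\sum_k(s_k-\lambda)_+E_k$.

**Gradient flow (GF).** Given a piecewise constant weight-decay schedule $\lambda(t)\ge0$, we consider
$$\dot W=G(WH)H^\top-\lambda(t)W,\qquad\dot H=W^\top G(WH)-\lambda(t)H,\tag{2}$$
from *isotropic initialization* of scale $\alpha>0$:
$$W_0W_0^\top=\alpha I,\qquad H_0^\top H_0=\alpha I,\qquad W_0H_0=0 .$$
This can hold exactly when $d\ge K+n$. It is also the $d\to\infty$ limit of independent $N(0,\alpha/d)$ entries. The three products above obey a closed smooth ODE, so the Gaussian trajectories converge to the isotropic one on bounded time intervals.

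Under MSE, the logits stay in $\mathcal D(Y)$ for every $\alpha$ and every schedule, and the loss curve depends only on the singular values. *Which space, and which invariant of the data, have these properties under CE?*

## 3 Technical Tool: The Softmax Closure

**Definition 1.** A linear subspace $\mathcal V\subseteq\mathcal Z$ is *spectral* if it is closed under the triple product. It is *softmax-invariant* if $F(\mathcal V)\subseteq\mathcal V$, and *closed* if it has both properties. The *softmax closure* $\mathcal V(Y)$ is the smallest closed subspace containing $\widehat Y$.

Diagonal, diagonal-plus-rank-one and block-diagonal families in fixed singular bases are all spectral. The smallest spectral subspace containing $\widehat Y$ is $\mathcal D(Y)$, so $\mathcal D(Y)\subseteq\mathcal V(Y)$.

A *colouring* $\chi$ assigns a colour to each cell $(i,j)$. Let $\mathcal A(\chi)$ be the space of matrices that are constant on each colour. We call $\chi$ *equitable* if any two columns that share a colour contain every colour equally often.

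**Theorem 1 (Softmax-invariant subspaces).** *A subspace $\mathcal V\subseteq\mathcal Z$ is softmax-invariant if and only if $\mathcal V=C\mathcal A(\chi)$ for an equitable colouring $\chi$.*

The proof (App. B) uses only the quadratic and cubic Taylor terms of softmax. The quadratic term forces closure under centered entrywise products. The cubic term sees the softmax denominator, and forces closure under rescaling each column by its variance.

This rescaling explains the rank-one term of Anonymous (2026), because majority and minority columns have different variances. Their family comes from the following colouring. A cell whose row and label lie in the same group is coloured by that group and the XOR of the two indices. Every other cell is coloured by the group of its label.

**Colour refinement.** Start from $\chi_0(i,j)=Y_{ij}$. Given $\chi_k$, let $A_a$ be the indicator matrix of colour $a$ and put $\widehat A_a=CA_a$. The new colour $\chi_{k+1}(i,j)$ records:

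1. the old colour $\chi_k(i,j)$;
2. the histogram of old colours in column $j$;
3. every nonzero value $\{\widehat A_a,\widehat A_b,\widehat A_c\}_{ij}$, together with its triple $(a,b,c)$.

The induced partition stabilizes within $Kn$ rounds, each using polynomially many operations. Call the stable colouring $\chi_Y$.

**Proposition 1.** $\mathcal V(Y)=C\mathcal A(\chi_Y)$.

For example, if the entries of $Y$ are distinct, then $\mathcal V(Y)=\mathcal Z$. This has dimension $(K-1)n$, whereas $\dim\mathcal D(Y)\le K-1$.

**Corollary 1 (Arbitrary class sizes).** *Let $Y$ be one-hot with $K\ge3$ nonempty classes. Group the classes by size into $L$ groups, containing $m_1,\dots,m_L$ classes. Then $\mathcal V(Y)$ consists of the matrices $BY$, where $\mathbf 1^\top B=0$ and $B\in\mathbb R^{K\times K}$ commutes with all size-preserving permutations of the classes. In particular,*
$$\dim\mathcal V(Y)=L(L-1)+\#\{l:m_l\ge2\}.$$

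The closure thus has one scalar mode for each group with at least two classes, and one full $(L-1)\times L$ block between groups. Step imbalance gives the four parameters of Anonymous (2026), now without a power-of-two assumption. Distinct class sizes give $K(K-1)$ parameters, so nothing is gained beyond within-class collapse.

Call a subspace *diagonalizable* if all its elements are diagonal in one fixed pair of singular bases. A *symmetric association scheme* is a colouring of a $K\times K$ array for which $\mathcal A(\chi)$ consists of symmetric matrices, contains $I$, and is closed under matrix multiplication. Examples are the distance colourings of rings, of hypercubes, and of the leaves of regular trees.

**Theorem 2 (Exact diagonalization).**

*(i) Let $Y$ be symmetric positive definite. Then $\mathcal V(Y)$ is diagonalizable if and only if $Y\in\mathcal A(\chi)$ for a symmetric association scheme $\chi$.*

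*(ii) Let $u_1,\dots,u_{K-1}$ be an orthonormal basis of $\mathbf 1^\perp$ such that $\operatorname{span}\{u_iu_i^\top\}$ is softmax-invariant. Then $K$ is a power of two, and the basis is Sylvester–Hadamard up to signs and permutations.*

The basis of Garrod et al. (2025) is therefore the only one of its kind.

## 4 Regularization Path

Fix a decomposition $\mathcal V(Y)=\mathcal V_1\oplus\dots\oplus\mathcal V_q$ into *blocks*, meaning that $AB^\top=0$ and $A^\top B=0$ whenever $A$ and $B$ lie in different summands. Let $\sigma_b$ be the operator norm of the component of $\widehat Y$ in $\mathcal V_b$. For a set $S$ of blocks, put
$$\mathcal V_S=\bigoplus\nolimits_{b\in S}\mathcal V_b,\qquad\tau_S=\max\nolimits_{b\notin S}\sigma_b ,$$
with $\tau_S=0$ if $S$ contains all blocks. We call $S$ *saturated* if $\mathcal V_S$ is softmax-invariant.

**Theorem 3 (Reduction and selection rule).** *For every label matrix and every $\lambda>0$:*

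*(i) $Z_\lambda\in\mathcal V(Y)$.*

*(ii) If $S$ is saturated, then $Z_\lambda\in\mathcal V_S\iff\lambda\ge\tau_S\iff Z^{\rm mse}_\lambda\in\mathcal V_S$.*

*(iii) Suppose $Y$ satisfies the equivalent conditions of Thm. 2(i), and take the blocks to be spanned by the minimal projections $Q_b$ in $\mathcal V(Y)$. For saturated $S$, the matrix $J/K+\sum_{b\in S}Q_b$ averages over a partition of the classes into clusters of equal size. The smallest saturated set containing the active blocks changes at most $\log_2K$ times along the path.*

**Emergence thresholds.** A mode that softmax cannot generate from the other modes activates exactly at its singular value. Under step imbalance this applies to the majority and minority modes. The majority–minority mode is generated by the entrywise square of the majority mode, which is why its threshold can move (Hong & Ling, 2023; Anonymous, 2026).

Generated modes need not activate at all. Let $K=2^m$ and
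$$Y=P_\rho:=\left[\tfrac12\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix}\right]^{\otimes m},\qquad0<\rho\le\tfrac12 .$$
Then $s_k=\rho^k$, and $E_k$ projects onto the Walsh functions of degree $k$. For $0<\lambda<\rho$, the matrix $C\log P_{\rho-\lambda}$ is a positive multiple of $E_1$. Its residual has eigenvalues $\rho^k-(\rho-\lambda)^k\le k\rho^{k-1}\lambda\le\lambda$, with equality at $k=1$. By (1), this matrix is $Z_\lambda$. So CE never exceeds rank $\log_2K$, while MSE reaches rank $K-1$.

**When the two losses agree.** Call $Y$ a *regular hierarchy* if it is a convex combination of averaging matrices $\Pi_0=J/K,\Pi_1,\dots,\Pi_L$ of successively finer partitions, each having clusters of equal size.

**Theorem 4 (Hierarchies).** *Let $Y$ be symmetric positive semidefinite. Then*
$$\mathbb S(Z_\lambda)=J/K+Z_\lambda^{\rm mse}\quad\text{for all }\lambda>0$$
*if and only if $Y$ is a regular hierarchy. In that case $Z_\lambda=C\log(J/K+Z^{\rm mse}_\lambda)$, and mode $k$ is active exactly when $\lambda<s_k$.*

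Progressive differentiation of a regular tree, the central example of Saxe et al. (2019), thus transfers to CE without change. Among positive semidefinite labels, it is the only case in which the whole path of predictions does.

## 5 Gradient-flow Path

### 5.1 Logit dynamics

Write $Z_t=r_tM_t$ with $r_t=\alpha e^{-2\int_0^t\lambda}$. Under isotropic initialization, (2) reduces to
$$\dot M=\mathcal P_M\,G(rM),\quad M_0=0,\qquad\mathcal P_MB:=(I+MM^\top)^{1/2}B+B(I+M^\top M)^{1/2}.\tag{3}$$
This is the mixed-dynamics equation of Tu et al. (2024), which we derive in App. A.

**Theorem 5 (Training fills the closure).** *Let $Y$ be any label matrix.*

*(i) For every $\alpha$ and every schedule, $Z_t\in\mathcal V(Y)$ at all times.*

*(ii) Fix $\alpha>0$, $T>0$ and $0\le\lambda_1<\lambda_2$. The logits $Z_t$, $t\le T$, produced by schedules with values in $\{\lambda_1,\lambda_2\}$ contain a nonempty open subset of $\mathcal V(Y)$.*

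Any description of CE training that holds for all schedules, as the MSE description does, therefore needs $\dim\mathcal V(Y)$ parameters. In particular, a fixed pair of singular bases exists exactly when the closure is diagonalizable.

*Proof sketch.* Consider the manifold swept out by $M$. Weight decay changes $r$, so $\mathcal P_MG(rM)$ is tangent to this manifold for every $r$. After clearing denominators, $G(rM)$ is a sum of exponentials in $r$. Their linear independence shows that one generic ray already produces all residuals of the manifold's *linear span*. These residuals span at least as many dimensions as that linear span has. So the manifold is flat, and its span is closed. See App. D.2.

Orthogonality of the inputs is not essential.

**Proposition 2 (Correlated inputs).** *Let $Z=WHX$ with an invertible input matrix $X$. Then Thm. 5 holds with $\mathcal V(Y)$ replaced by the smallest closed subspace that contains $\widehat Y$ and is invariant under right multiplication by $X^\top X$.*

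### 5.2 Rigidity

One might hope to do better without a schedule, or with a curved family such as "diagonal plus low rank" with moving singular vectors. Such families are *semialgebraic*, that is, defined by polynomial equations and inequalities.

**Theorem 6 (No smaller reduction).**

*(i) Fix $\alpha>0$ and $\lambda\equiv0$. Every semialgebraic subset of $\mathcal Z$ that contains $0$ and is forward invariant under the ODE in (3) has dimension at least $\dim\mathcal V(Y)$.*

*(ii) Suppose $\mathcal V(Y)\ne\mathcal D(Y)$. For almost every $\alpha>0$ and constant $\lambda>0$, we have $Z_t\notin\mathcal D(Y)$ outside a discrete set of times. If the $s_k$ are linearly independent over $\mathbb Q$, the same holds at $\lambda=0$ for almost every $\alpha$.*

Part (i) rules out an exact extension of the diagonal-plus-rank-one method to long tails. Suppose the $K\ge3$ class sizes are distinct. The $K\times K$ class logits that are diagonal in fixed bases up to an arbitrary rank-$k$ correction have dimension at most $K+k(2K-k)$. By Cor. 1, an invariant semialgebraic family of this kind through the origin requires
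$$k\ge K-\sqrt{2K}.$$

### 5.3 Learning curves

**Theorem 7 (A complete invariant).** *Let $Y,Y'$ be label matrices of the same size, and fix $\alpha,T,\lambda_1,\lambda_2$ as in Thm. 5. The following are equivalent.*

*(a) $\mathcal L_Y(Z_t)=\mathcal L_{Y'}(Z'_t)$ on $[0,T]$ for every schedule with values in $\{\lambda_1,\lambda_2\}$.*

*(b) Colour refinement gives $Y$ and $Y'$ the same colour histogram in every round.*

*If $K\ge3$ and the entries of $Y$ are distinct, these hold if and only if $Y'$ is obtained from $Y$ by permuting rows and columns.*

MSE learning curves reveal at most the singular values. CE learning curves generically reveal the entire dataset.

### 5.4 Emergence

The selection rule has a dynamical counterpart. It requires no information about the blocks that have already emerged.

**Theorem 8 (Emergence times).** *Let $\lambda\equiv0$, let $S$ be saturated with $\tau=\tau_S>0$, and let $Z_t^{\rm out}$ be the component of $Z_t$ outside $\mathcal V_S$. As long as $\alpha e^{2\tau t}\le\tau/(4\sqrt K)$,*
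$$\tfrac13\alpha e^{2\tau t}-\tfrac12\alpha\ \le\ \|Z_t^{\rm out}\|\ \le\ \alpha e^{2\tau t}.$$

As $\alpha\to0$, the component $Z_t^{\rm out}$ therefore reaches any small fixed level at time $\frac1{2\tau}\log\frac1\alpha+O(1)$, just as under MSE. For a regular hierarchy, the first $k$ modes form a saturated set for every $k$. Every level of the tree then emerges at its MSE time.

## 6 Discussion

Factorization contributes the triple product, and softmax contributes the entrywise product. MSE involves only the first, and the space it generates is the span of the data modes. CE involves both, and generates the softmax closure. Hadamard bases, the rank-one correction and the shifted majority–minority threshold are all consequences of this.

Our results have three limitations. They classify exact reductions, so approximate ones for large $K$ remain possible. The GF results concern isotropic initialization, with the width sent to infinity before the initialization scale is sent to zero. Finally, Thms. 5 and 7 range over schedules, and we do not claim that a single unregularized trajectory spans the closure.

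## A Basic facts

The operator $\mathcal P_M$ is self-adjoint and positive definite. It is analytic and semialgebraic in $M$.

**Lemma 1.** *Let $\mathcal V$ be spectral, and let $A=\sum_ka_kQ_k\in\mathcal V$ be an SVD grouped by distinct positive singular values. Then every $Q_k$ lies in $\mathcal V$, and $\mathcal P_A\mathcal V=\mathcal V$.*

*Proof.* Let $A_p=(AA^\top)^pA=\sum_ka_k^{2p+1}Q_k$. Since $\{A_p,A,A\}=2A_{p+1}$, every $A_p$ lies in $\mathcal V$. Inverting a Vandermonde matrix gives $Q_k\in\mathcal V$.

For $B\in\mathcal V$ we have
$$(AA^\top)^{p+1}B+B(A^\top A)^{p+1}=\{A_p,A,B\}\in\mathcal V .$$
A single polynomial agrees with $\sqrt{1+x}$ on the spectra of both $AA^\top$ and $A^\top A$. Hence $\mathcal P_AB\in\mathcal V$, and injectivity of $\mathcal P_A$ gives equality. ∎

For a $K\times n$ matrix $B$, write $\widetilde B=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$.

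**Lemma 2.** *Let $B_t$ be continuous, and let $\dot\Phi=\widetilde B_t\Phi$ with $\Phi_0=I$. Then*
$$\Phi\Phi^\top=\begin{pmatrix}(I+MM^\top)^{1/2}&M\\M^\top&(I+M^\top M)^{1/2}\end{pmatrix},\qquad\dot M=\mathcal P_MB_t,\quad M_0=0 .$$
*In particular, $2\|M\|\le\|\Phi\|^2\le2\|M\|+1$.*

*Proof.* The matrix $\Delta=\operatorname{diag}(I_K,-I_n)$ anticommutes with $\widetilde B_t$. So $\Phi^\top\Delta\Phi=\Delta$, and hence also $\Phi\Delta\Phi^\top=\Delta$. The positive definite matrix $\Xi=\Phi\Phi^\top$ therefore satisfies $\Xi\Delta\Xi=\Delta$.

With $M=\Xi_{12}$, the diagonal blocks of this identity read $\Xi_{11}^2=I+MM^\top$ and $\Xi_{22}^2=I+M^\top M$. The upper right block of $\dot\Xi=\widetilde B\Xi+\Xi\widetilde B$ is the stated ODE. Finally, $\|\Xi\|=\|M\|+\sqrt{1+\|M\|^2}$. ∎

To obtain (3), stack $\Theta=\binom W{H^\top}$. Then (2) reads $\dot\Theta=(\widetilde G-\lambda)\Theta$ with $\Theta_0\Theta_0^\top=\alpha I$. So $\Theta\Theta^\top=r\,\Phi\Phi^\top$ for $B_t=G(Z_t)$. Since $G$ is bounded, solutions exist for all time, even when $\lambda<0$.

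## B Proofs for the softmax closure

### B.1 Proof of Theorem 1

A colouring is equitable exactly when $\mathcal A(\chi)$ is preserved by $A\mapsto\mathbf 1\mathbf 1^\top A$. In that case $C\mathcal A(\chi)=\mathcal A(\chi)\cap\mathcal Z$. Entrywise exponentials, column sums and entrywise quotients all preserve $\mathcal A(\chi)$. Hence $C\mathcal A(\chi)$ is softmax-invariant.

Conversely, suppose $F(\mathcal V)\subseteq\mathcal V$. Define
$$\mu(A,B)=\tfrac1K\mathbf 1\mathbf 1^\top(A\odot B),\qquad A\circ B=A\odot B-\mu(A,B).$$
For $A\in\mathcal Z$, Taylor expansion gives
$$KF(\varepsilon A)=\varepsilon A+\frac{\varepsilon^2}2A\circ A+\frac{\varepsilon^3}6\big(CA^{\odot3}-3A\odot\mu(A,A)\big)+O(\varepsilon^4).\tag{4}$$
If $A\in\mathcal V$, every coefficient lies in $\mathcal V$. By polarization, $\mathcal V$ is closed under $\circ$.

Now $A\circ(A\circ A)=CA^{\odot3}-A\odot\mu(A,A)$. Comparing this with the cubic coefficient shows that $A\odot\mu(A,A)\in\mathcal V$. Polarizing, for $A,B\in\mathcal V$,
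$$B\odot\mu(A,A)+2A\odot\mu(A,B)\in\mathcal V .$$
We also have
$$A\odot\mu(A,B)-B\odot\mu(A,A)=(A\circ A)\circ B-A\circ(A\circ B)\in\mathcal V .$$
Together these give $B\odot\mu(A,A)\in\mathcal V$. One more polarization yields
$$B\odot\mu(A,A')\in\mathcal V\qquad\text{for all }A,A',B\in\mathcal V .\tag{5}$$

Let $\mathcal B$ be the $\odot$-algebra generated by $J$ and all $\mu(A,A')$. Its elements are constant within each column. By (5), $\mathcal V\odot\mathcal B\subseteq\mathcal V$. Closure under $\circ$ gives $\mathcal V\odot\mathcal V\subseteq\mathcal V+\mathcal B$.

So $\mathcal V+\mathcal B$ is a unital algebra of real functions on a finite set, and therefore equals $\mathcal A(\chi)$ for some colouring $\chi$. Taking column sums kills $\mathcal V$ and preserves $\mathcal B$, so $\chi$ is equitable. Finally, $C\mathcal A(\chi)=\mathcal V$. ∎

### B.2 Proof of Proposition 1

Stability under item 2 of the refinement says that $\chi_Y$ is equitable. Stability under item 3 says that $C\mathcal A(\chi_Y)$ is spectral. This space is therefore closed, and it contains $\widehat Y$.

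Conversely, write $\mathcal V(Y)=C\mathcal A(\psi)$ with $\psi$ equitable. Since $Y=\widehat Y+J/K\in\mathcal A(\psi)$, the colouring $\psi$ refines $\chi_0$. Suppose it refines $\chi_k$. Then all $A_a$, all $\mathbf 1\mathbf 1^\top A_a$ and all $\{\widehat A_a,\widehat A_b,\widehat A_c\}$ lie in $\mathcal A(\psi)$, so $\psi$ refines $\chi_{k+1}$. By induction, $C\mathcal A(\chi_Y)\subseteq\mathcal V(Y)$. ∎

### B.3 Proof of Corollary 1

Let $N=YY^\top=\operatorname{diag}(n_1,\dots,n_K)$. Colour the cell in row $i$ of an example from class $k$ by $(n_i,n_k,1_{i=k})$. This colouring is equitable, and its centered space is the one in the statement. That space is spectral because
$$\{B_1Y,B_2Y,B_3Y\}=(B_1NB_2^\top B_3+B_3NB_2^\top B_1)Y .$$
It therefore contains $\mathcal V(Y)$.

Conversely, $\mathcal A(\chi_Y)$ contains $Y$, whose entries are $1_{i=k}$. It also contains $R=\widehat Y\widehat Y^\top\widehat Y=CNCY$, whose entries are
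$$n_k1_{i=k}-(n_i+n_k)/K+n/K^2 .$$
The column sums of $Y\odot R$ are $n_k(1-2/K)+n/K^2$. Since $K\ge3$, the colour $\chi_Y$ determines $n_k$. The entry of $R$ then determines $n_i$. This gives the reverse inclusion.

There are $L^2+\#\{l:m_l\ge2\}$ colours, and centering imposes $L$ independent constraints. ∎

### B.4 Proof of Theorem 2

We first record one observation. *If a softmax-invariant space $\mathcal V$ consists of symmetric matrices and contains $C$, then $\mu(A,B)\in\mathbb RJ$ for all $A,B\in\mathcal V$.* Indeed, write $\mu(A,B)=\mathbf 1x^\top$. By (5), $C\operatorname{diag}(x)\in\mathcal V$, and symmetry of this matrix forces $x$ to be constant. It follows that $\mathcal V+\mathbb RJ$ is closed under $\odot$.

(i) The algebra of a symmetric scheme is commutative, because products of its symmetric elements are symmetric. Its elements commute with $J$, so they have constant column sums. Thus $C\mathcal A(\chi)$ is closed and diagonalizable. If $Y\in\mathcal A(\chi)$, it contains $\mathcal V(Y)$.

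Conversely, let $\mathcal V=\mathcal V(Y)$ be diagonalizable. Then $A^\top B=B^\top A$ for all $A,B\in\mathcal V$. Positive definiteness and Lemma 1 give $C=\sum_kE_k\in\mathcal V$. Taking $B=C$ shows that every $A\in\mathcal V$ is symmetric. So the elements of $\mathcal V$ commute, and $AB=\frac12\{A,C,B\}\in\mathcal V$.

Hence $\mathcal V+\mathbb RJ$ is an algebra of symmetric matrices containing $I$ and $Y$. By the observation it is closed under $\odot$, so it is the algebra of a scheme.

(ii) The span contains $C$, so the observation applies. Taking $A=B=u_iu_i^\top$ shows that $\phi_i=\sqrt Ku_i$ is a sign vector. Choose signs so that each $\phi_i$ has first entry $1$, and put $\phi_0=\mathbf 1$.

The rank-one matrix $(\phi_i\odot\phi_j)(\phi_i\odot\phi_j)^\top$ lies in the span of the $\phi_k\phi_k^\top$. So $\phi_i\odot\phi_j=\phi_k$ for some $k$. The $\phi_i$ thus form a group of order $K$ and exponent two, which is $\mathbb Z_2^m$. The rows of $[\phi_0,\dots,\phi_{K-1}]$ are $K$ distinct characters of this group. The matrix is therefore its character table, the Sylvester–Hadamard matrix. ∎

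## C Proofs for the regularization path

### C.1 Proof of Theorem 3

Each $\mathcal V_S$ is spectral, because a triple product of its elements lies in $\mathcal V(Y)$ and is orthogonal to the other blocks. The operator norm of a sum over blocks is the largest of the norms of its components.

Let $S$ be saturated, and let $Z$ minimize the objective over $\mathcal V_S$. Since $F(Z)\in\mathcal V_S$,
$$G(Z)=G_S+\widehat Y^{\rm out},\qquad G_S\in\mathcal V_S,\qquad\|\widehat Y^{\rm out}\|=\tau_S ,\tag{6}$$
where $\widehat Y^{\rm out}$ is the component of $\widehat Y$ outside $\mathcal V_S$.

Optimality gives a subgradient $T\in\partial\|Z\|_*$ with $\langle G_S,B\rangle=\lambda\langle T,B\rangle$ for all $B\in\mathcal V_S$. Taking $B=Z$ gives the equality in (1). If $G_S\ne0$, take $B$ to be its leading partial isometry, which lies in $\mathcal V_S$ by Lemma 1. This gives $\|G_S\|\,\|B\|_*\le\lambda\|B\|_*$, so $\|G_S\|\le\lambda$.

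By (6), $Z$ satisfies (1) if and only if $\tau_S\le\lambda$. Soft thresholding acts block by block, which gives the MSE equivalence. This proves (ii), and taking $S$ to be all blocks proves (i).

For (iii), the proof of Thm. 2 shows that $\mathcal A_S=\mathcal V_S+\mathbb RJ$ is closed under $\odot$. Its elements commute with $J$, so they have constant row sums. They also have constant diagonals, since $I\odot A$ lies in the scheme and so commutes with $J$. The projection $\Pi=J/K+\sum_{b\in S}Q_b$ is the multiplicative identity of $\mathcal A_S$.

Let $R$ indicate the cells where $\Pi$ equals its diagonal value. It is an entrywise polynomial in $\Pi$, so $R\in\mathcal A_S$. By Cauchy–Schwarz, $R_{ij}=1$ exactly when rows $i$ and $j$ of $\Pi$ coincide. So $R$ is an equivalence relation whose classes have a common size $m$, and
$$R=R\Pi=m\Pi .$$

Intersections of saturated sets are saturated. By (ii), the smallest one containing the active blocks is the smallest one containing $\{b:\sigma_b>\lambda\}$. This set grows as $\lambda$ decreases, and each strict increase at least halves $m$. ∎

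### C.2 Proof of Theorem 4

Put $P_\lambda=J/K+Z_\lambda^{\rm mse}$. Then
$$Y-P_\lambda=\sum\nolimits_l\min(s_l,\lambda)E_l\succeq0 .\tag{7}$$
Let $\Pi_k=J/K+\sum_{l\le k}E_l$. If exactly $k\ge1$ of the $s_l$ exceed $\lambda$, then
$$P_\lambda=\sum\nolimits_{l=0}^kw_l\Pi_l ,\tag{8}$$
where $w_0=1-s_1+\lambda$, $w_l=s_l-s_{l+1}$ for $0<l<k$, and $w_k=s_k-\lambda$. All these weights are positive, because $s_1\le1$.

*Sufficiency.* For a regular hierarchy, the $\Pi_l$ are its averaging matrices, after discarding levels $l\ge1$ of weight zero. By (8), an entry of $P_\lambda$ is a strictly increasing function of the deepest level $l\le k$ at which its two indices share a cluster. Hence
$$\log P_\lambda=c_0J+\sum\nolimits_{l=1}^kc_l\Pi_l,\qquad c_1,\dots,c_k>0 .$$
So $Z=C\log P_\lambda$ is a positive combination of $E_1,\dots,E_k$, and $\mathbb S(Z)=P_\lambda$. By (7), it satisfies (1). For $\lambda\ge s_1$, both paths are zero.

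*Necessity.* Suppose $\mathbb S(Z_\lambda)=P_\lambda$. By (1), every singular pair $(u,v)$ of $Z_\lambda$ with positive singular value satisfies $u^\top(Y-P_\lambda)v=\lambda$. Since $0\preceq Y-P_\lambda\preceq\lambda I$, this forces $u=v$. So $Z_\lambda$ is the Gram matrix of some vectors $x_1,\dots,x_K$.

The kernel $e^{x\cdot y}$ is strictly positive definite on distinct points. The range of $\exp Z_\lambda$, and hence of $P_\lambda$, therefore consists of the vectors that are constant on clusters of equal $x_i$. This range is also the range of $\Pi_k$. So the $\Pi_k$ are averaging matrices of nested partitions, and $Y$ is a convex combination of them.

It remains to show that the cluster sizes are equal. Both $P_\lambda$ and $\exp Z_\lambda$ are symmetric, so all softmax denominators coincide. Since $Z_\lambda$ is centered, all columns of $\log P_\lambda$ have the same sum.

Assume that each level $l<k$ has a common cluster size $m_l$, and put $p=\sum_{l<k}w_l/m_l>0$. By (8), a column whose level-$k$ cluster has size $m$ has sum
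$$\text{const}+m\log\Big(1+\frac{w_k}{pm}\Big).$$
This is strictly increasing in $m$. So level $k$ also has a common cluster size, and induction completes the proof. ∎

## D Proofs for the gradient-flow path

### D.1 Auxiliary lemmas

Let $\mathcal S\subseteq\mathcal Z$ be a subspace. For any matrix $T$ and any $Z\in\mathcal S$,
$$\langle T,G(Z)\rangle\prod_j\sum_ie^{Z_{ij}}=\sum_{i_1,\dots,i_n}\Big(\langle T,Y\rangle-\sum_jT_{i_jj}\Big)e^{\sum_jZ_{i_jj}}=\sum_\ell c_\ell(T)\,e^{\ell(Z)} .\tag{9}$$
The last sum collects equal exponents. Thus $\ell$ runs over finitely many distinct linear forms on $\mathcal S$, and each $c_\ell$ is linear in $T$. Call $M\in\mathcal S$ *separating* if these forms take distinct values at $M$. This excludes only finitely many hyperplanes of $\mathcal S$.

**Lemma 3 (One ray suffices).** *If $M$ is separating, then $\operatorname{span}\{G(rM):r>0\}=\operatorname{span}G(\mathcal S)$.*

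*Proof.* Let $T$ be orthogonal to the left side. Then $\sum_\ell c_\ell(T)e^{r\ell(M)}=0$ for all $r>0$. The rates are distinct, so every $c_\ell(T)$ vanishes. By (9), $T$ is orthogonal to $G(\mathcal S)$. ∎

**Lemma 4 (Flattening).** *Let $\mathcal N\subseteq\mathcal Z$ be an immersed manifold with linear span $\mathcal S$. Suppose that*
$$\mathcal P_MG(Z)\in T_M\mathcal N\qquad\text{for all }M\in\mathcal N,\ Z\in\mathcal S .\tag{10}$$
*Then $\mathcal N$ is open in $\mathcal S$, and $\mathcal S$ is a closed subspace containing $\widehat Y$.*

*Proof.* Let $\mathcal U=\operatorname{span}G(\mathcal S)$. It contains $\widehat Y=G(0)$ and $F(\mathcal S)$. By the linear term of (4), it also contains $\mathcal S$. Since $\mathcal P_M$ is injective, (10) gives
$$\dim\mathcal S\le\dim\mathcal U\le\dim\mathcal N\le\dim\mathcal S .$$
So $\mathcal U=\mathcal S$, and $\mathcal N$ is open in $\mathcal S$. In particular, $\mathcal S$ is softmax-invariant and contains $\widehat Y$.

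Now (10) says that $\mathcal P_M\mathcal S\subseteq\mathcal S$ for $M\in\mathcal N$. By analyticity, this holds for all $M\in\mathcal S$. The expansion
$$\mathcal P_{\varepsilon A}B=2B+\tfrac{\varepsilon^2}2\{A,A,B\}+O(\varepsilon^4)$$
shows that $\{A,A,B\}\in\mathcal S$ for all $A,B\in\mathcal S$. In particular, $AA^\top A\in\mathcal S$. Differentiating this cubic in the direction $B$ gives $\{A,A,B\}+AB^\top A\in\mathcal S$. Hence $AB^\top A\in\mathcal S$, and polarizing in $A$ shows that $\mathcal S$ is spectral. ∎

A function or manifold is *Nash* if it is analytic and semialgebraic. The next lemma is a classical functional form of the Lindemann–Weierstrass theorem (cf. Ax, 1971).

**Lemma 5.** *Let $c_i,g_i$ be Nash functions on a connected Nash manifold, with $g_i-g_j$ nonconstant for $i\ne j$. If $\sum_ic_ie^{g_i}\equiv0$, then every $c_i\equiv0$.*

*Proof.* Suppose not. Among nontrivial relations of this kind on coordinate balls, take one with the fewest terms. Shrink the ball so that no coefficient vanishes. By analyticity, the differences $g_i-g_j$ remain nonconstant. After dividing by the first term and renaming, the relation reads $1+\sum_{i\ge2}c_ie^{g_i}=0$.

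Each partial derivative is a shorter relation with Nash coefficients, so all its coefficients vanish. Thus $c_2e^{g_2}$ is a nonzero constant, and $e^{g_2}$ is semialgebraic. Since $g_2$ is nonconstant, the exponential function would be semialgebraic on an interval, which is false. ∎

### D.2 Proof of Theorem 5

Write $\mathcal V=\mathcal V(Y)$ and $v_r(M)=\mathcal P_MG(rM)$. By Lemma 1, each $v_r$ is tangent to $\mathcal V$. This proves (i).

For (ii), we use two standard facts about a family of analytic vector fields.

- **Orbit theorem** (Nagano, 1966; Sussmann, 1973). The points reached from a given point by concatenating the flows, forward or backward, form a connected immersed analytic manifold. Its tangent space at each point is the evaluation of the Lie algebra generated by the family.
- **Accessibility** (Krener, 1974). If this Lie algebra spans the whole tangent space at the starting point, then for every $T>0$ the set reached by forward concatenations of total duration at most $T$ has nonempty interior.

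*Step 1: the orbit of $M$.* Let $\mathcal N\subseteq\mathcal V$ be the orbit of $0$ under $\{v_r:r>0\}$, and let $\mathcal S$ be its span. A nonzero linear form on $\mathcal S$ restricts to a nonzero analytic function on the connected manifold $\mathcal N$. So separating points are dense in $\mathcal N$.

At a separating point $M$, every $v_r(M)$ is tangent to $\mathcal N$, so Lemma 3 gives (10). By continuity, (10) holds on all of $\mathcal N$. Lemma 4 shows that $\mathcal S$ is closed and contains $\widehat Y$. By minimality, $\mathcal S=\mathcal V$, and $\mathcal N$ is open in $\mathcal V$.

*Step 2: admissible schedules.* On $\mathcal V\times(0,\infty)$, define
$$f(M,r)=(v_r(M),0),\qquad g(M,r)=(0,-2r).$$
Training with decay $\lambda$ follows the field $f+\lambda g$. The flow of $g$ changes $r$ freely while fixing $M$. So the orbit of $(0,\alpha)$ under $\{f,g\}$ is $\mathcal N\times(0,\infty)$, which is open. By the orbit theorem, the Lie algebra generated by $f$ and $g$ has full rank at $(0,\alpha)$.

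The fields $f+\lambda_1g$ and $f+\lambda_2g$ generate the same Lie algebra. By accessibility, the states they reach by time $T$ contain a nonempty open set. Its image under the open map $(M,r)\mapsto rM$ is open in $\mathcal V$. ∎

### D.3 Proof of Proposition 2

Put $\Gamma=X^\top X$ and $WH=rM$. The fields are now $v_r(M)=\mathcal P_M\big(G(rMX)X^\top\big)$. We use the identities
$$GX^\top=G\Gamma X^{-1},\qquad\{AX^{-1},BX^{-1},DX^{-1}\}=\{A,B\Gamma^{-1},D\}X^{-1}.\tag{11}$$
Suppose $\mathcal V$ is closed, contains $\widehat Y$ and satisfies $\mathcal V\Gamma=\mathcal V$. By (11), $\mathcal VX^{-1}$ is spectral and invariant under the flow. This gives (i).

For (ii), define $\mathcal N$ and $\mathcal S$ as in Step 1, and apply Lemma 3 to $\mathcal V:=\mathcal SX$. This shows that $\mathcal P_M\mathcal U\subseteq T_M\mathcal N$, where $\mathcal U=\operatorname{span}G(\mathcal V)X^\top$. At $M=0$ we get
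$$\mathcal SXX^\top\subseteq\mathcal U\subseteq T_0\mathcal N\subseteq\mathcal S .$$
The two ends have equal dimension, so all four spaces coincide. Hence $\mathcal N$ is open in $\mathcal S$, $\mathcal V\Gamma=\mathcal V$, and $G(\mathcal V)\subseteq\mathcal V$.

The second half of the proof of Lemma 4 shows that $\mathcal S$ is spectral. By (11), so is $\mathcal V$. By (i), $\mathcal V$ is contained in the minimal subspace of the statement, so it equals that subspace. Step 2 is unchanged. ∎

### D.4 Proof of Theorem 6

(i) A semialgebraic set is a finite disjoint union of connected Nash manifolds, called strata, with the following property: a stratum that meets the closure of another lies in that closure and has smaller dimension (Bochnak et al., 1998, §9.1).

Among the strata whose closure contains $0$, let $\mathcal N$ have the largest dimension. It meets the closure of no other stratum, so it is relatively open in the invariant set. Hence $v_\alpha$ is tangent to $\mathcal N$. Let $\mathcal S=\operatorname{span}\mathcal N$.

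Fix a matrix $B$. Let $B^\perp(M)$ be its component normal to $T_M\mathcal N$, and put $T(M)=\mathcal P_MB^\perp(M)$. This is a Nash function of $M$, and tangency says that $\langle T(M),G(\alpha M)\rangle=0$. By (9),
$$\sum\nolimits_\ell c_\ell(T(M))\,e^{\alpha\ell(M)}=0\qquad\text{on }\mathcal N .$$
If some $\ell-\ell'$ were constant on $\mathcal N$, the constant would be zero, because $0$ lies in the closure of $\mathcal N$. Then $\ell=\ell'$ on $\mathcal S$. So Lemma 5 applies, and every $c_\ell(T(M))$ vanishes.

By (9), $\langle B^\perp(M),\mathcal P_MG(Z)\rangle=0$ for all $Z\in\mathcal S$. Since $B$ is arbitrary, (10) holds. Lemma 4 gives $\dim\mathcal N=\dim\mathcal S\ge\dim\mathcal V(Y)$.

(ii) Write $\mathcal D=\mathcal D(Y)$. For constant $\lambda$, the solution $M(t;\alpha,\lambda)$ of (3) is analytic on all of $\mathbb R^3$. A trajectory therefore either stays in $\mathcal D$ or meets it only at a discrete set of times.

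Suppose it stays in $\mathcal D$ for a set of $(\alpha,\lambda)$ of positive measure. By analyticity, it does so for all $(\alpha,\lambda)$, including $\lambda<0$. Then $\dot M\in\mathcal D$, and Lemma 1 gives
$$G(r_tM_t)=\mathcal P_{M_t}^{-1}\dot M_t\in\mathcal D .\tag{12}$$

Fix $t,\rho>0$, set $\alpha=\rho e^{2\lambda t}$, and let $\lambda\to-\infty$. Then $r_t=\rho$, while $r_s\to0$ for $s<t$. Since $G$ is bounded, $M$ is uniformly bounded on $[0,t]$. So $G(r_sM_s)\to\widehat Y$ boundedly on $[0,t)$, and Lemma 2 gives
$$M_t\to M^\circ_t:=\sum\nolimits_k\sinh(2s_kt)E_k .$$
By (12), $G(\rho M_t^\circ)\in\mathcal D$ for all $\rho,t>0$. The functions $\sinh(2s_kt)$ are linearly independent, so $M_t^\circ$ is separating in $\mathcal D$ for some $t$. Lemma 3 gives $G(\mathcal D)\subseteq\mathcal D$. Thus $\mathcal D$ is closed, contradicting $\mathcal D\ne\mathcal V(Y)$.

Finally, let $\lambda=0$, and suppose the trajectory stays in $\mathcal D$ for a set of $\alpha$ of positive measure. Then (12) holds for all $\alpha$. Since $\mathcal D$ is not closed, there is $T\perp\mathcal D$ such that $\langle T,F(\cdot)\rangle$ does not vanish identically on $\mathcal D$. Let $p$ be its lowest nonzero homogeneous Taylor term.

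Letting $\alpha\to0$ in $\langle T,F(\alpha M_t)\rangle=0$ gives $p(M_t^\circ)\equiv0$. If the $s_k$ are linearly independent over $\mathbb Q$, the functions $e^{2s_kt}$ are algebraically independent, and hence so are the $\sinh(2s_kt)$. This forces $p=0$, a contradiction. ∎

### D.5 Proof of Theorem 7

Train both models with the same schedule, and regard a pair $(Z,Z')$ as one $K\times2n$ matrix. Let the triple product and $\mathcal P$ act on each half separately. Thm. 1 and Lemma 3 involve only columnwise operations, so they apply directly. The proofs of Lemma 1, Prop. 1, Lemma 4 and Thm. 5 use only identities that hold in each half, so they carry over.

Consequently, the reachable pairs lie in $C\mathcal A(\chi)$ and contain a nonempty open subset of it. Here $\chi$ is the stable colouring obtained by refining $Y$ and $Y'$ side by side. By analyticity, (a) is equivalent to
$$\mathcal L_Y(Z)=\mathcal L_{Y'}(Z')\qquad\text{for all }(Z,Z')\in C\mathcal A(\chi).\tag{13}$$

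Say that two columns have the same *type* if they have the same colour histogram. By equitability, each colour $c$ belongs to a single type. It occurs $k_c$ times in each column of that type and has a single label value $y_c$. Let $n_\beta$ and $n'_\beta$ count the columns of type $\beta$ in the two halves. For $(Z,Z')=C\sum_cx_cA_c$,
$$\mathcal L_Y(Z)-\mathcal L_{Y'}(Z')=\sum_\beta(n_\beta-n_\beta')\Big[\log\sum_{c\in\beta}k_ce^{x_c}-\sum_{c\in\beta}k_cy_cx_c\Big].$$
The brackets depend on disjoint sets of variables. Each is nonconstant if its type has at least two colours. So (13) forces $n_\beta=n'_\beta$ for all such types.

At most one type has a single colour. Indeed, such columns start with the colour $1/K$, and all triple products vanish on them in every round, so they are never separated. Both halves have $n$ columns, so the counts agree for this type too.

Thus (13) holds if and only if $n_\beta=n'_\beta$ for every $\beta$, that is, if and only if the stable histograms agree. Earlier rounds are coarsenings of $\chi$, and later rounds only rename colours. So this is equivalent to (b).

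Now let $K\ge3$, let the entries of $Y$ be distinct, and assume (b). Matching equal entries gives a bijection between the cells of $Y$ and $Y'$ that preserves $\chi_1$. By item 2 of the refinement, it maps columns to columns.

Take cells $a=(i,j)$ and $c=(i',j')$ with $j\ne j'$. The entry of $\{\widehat A_a,\widehat A_a,\widehat A_c\}$ at $c$ is $C_{ii'}^2$. This equals $(1-1/K)^2$ if $i=i'$ and $1/K^2$ otherwise, and these values differ. By item 3, the bijection also maps rows to rows. The converse is immediate. ∎

### D.6 Proof of Theorem 8

Different blocks have orthogonal row spaces and orthogonal column spaces, so $\mathcal P_M$ acts block by block. Hence
$$\dot M^{\rm out}=\mathcal P_{M^{\rm out}}B_t,\qquad B_t=\widehat Y^{\rm out}-F(Z_t)^{\rm out}.$$
Saturation gives $F(Z_t-Z_t^{\rm out})^{\rm out}=0$. Softmax is $1$-Lipschitz in the Frobenius norm, so
$$\|F(Z_t)^{\rm out}\|\le\|Z_t^{\rm out}\|_F\le\sqrt K\,\|Z_t^{\rm out}\| .$$

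Let $\Phi$ be as in Lemma 2 for this $B_t$, and put $\eta(t)=\int_0^t\|F(Z_s)^{\rm out}\|\,ds$. Let $\Phi^\circ$ be the corresponding solution for the constant matrix $\widehat Y^{\rm out}$, so that $\|\Phi_t^\circ\|=e^{\tau t}$. Iterating Duhamel's formula gives
$$\|\Phi_t-\Phi_t^\circ\|\le e^{\tau t}\big(e^{\eta(t)}-1\big).\tag{14}$$

While $\eta\le\frac14$, Lemma 2 and (14) give
$$\|Z_t^{\rm out}\|\le\tfrac\alpha2\|\Phi_t\|^2\le\alpha e^{2\tau t}.$$
Integrating, $\eta(t)\le\sqrt K\alpha e^{2\tau t}/(2\tau)\le\frac18$ on the stated time range. By continuity, $\eta$ never reaches $\frac14$ there. This proves the upper bound.

With $\eta\le\frac18$, (14) also gives
$$\|\Phi_t\|^2\ge(2-e^{1/8})^2e^{2\tau t}\ge\tfrac23e^{2\tau t}.$$
The lower bound follows from $\|Z_t^{\rm out}\|\ge\frac\alpha2(\|\Phi_t\|^2-1)$. ∎
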